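# Counting the fixed path averages needed to bound the relaxation time of a Markov process

Claude

*Autonomous unpublished manuscript*

**Abstract.** Maximum caliber infers the rates of a Markov process from its stationary populations and a few one-step path averages. We ask how many such averages any method needs in order to get the relaxation time right, to within some finite factor, for every irreducible reversible process on a given network. The observables are arbitrary but fixed in advance, and their averages are known exactly. We show that every connected network with $M$ edges needs at least $M/23$ of them, while $M$ determine all the rates. We also find the sharp answer for small kinetic traps. When all transitions among $N$ states are allowed, $s$ is fixed and $N\to\infty$, the same guarantee for the longest residence time in a set of at most $s$ states takes $(2\lfloor s/2\rfloor+1+o(1))N$ averages. Asymmetrically weighted jump moments attain this number.

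## I. Introduction

We study the limits of an inverse problem posed by Dixit and Dill [1]. One is given the stationary populations $\{p_i\}$ of a Markov process and the path average of one dynamical observable, and is asked for the transition rates $\{k_{ij}\}$. Their maximum caliber solution reproduces the solvation dynamics of water, and it has since been applied to gene networks, peptides and folding kinetics [2–4]. More observables can always be added as constraints. How many are needed before the inferred kinetics come with a guarantee?

We ask for a weak guarantee. Only the relaxation time has to be predicted, and any finite error factor is acceptable. One might expect this to be cheap, since the flux over any given barrier is a single observable. We show that, up to a constant factor, it takes as many observables as measuring every rate.

The question is related to deciding whether a weighted graph on $N$ vertices is connected from linear measurements of its weights. Up to logarithms, $N$ measurements suffice if they are chosen adaptively [5], or at random with a small probability of error [6]. The best previous lower bound we know for arbitrary real measurements is $\Omega(N)$, which holds even with adaptivity [7]. For fixed measurements we raise it to the optimal order $N^2$. A quadratic bound was known for the different task of naming an edge that is present [5]. For unweighted graphs and nonlinear encodings, the analogous problem has subquadratic cost, between $N^{3/2}$ and $N^{7/4}$ bits up to logarithms [8].

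First, we specify the processes. Let $G=(V,E)$ be a connected simple graph of allowed transitions, with $N\ge2$ states and $M$ edges, and fix populations $p_i>0$. A *process* is a transition matrix that obeys detailed balance with respect to $p$ and whose off-diagonal entries vanish outside $E$. It is described by its fluxes

$$F_{ij}=p_ik_{ij}=p_jk_{ji}\ge0\quad(ij\in E),\qquad \sum_{j\ne i}F_{ij}\le p_i .$$

Its relaxation time $\tau$ is the inverse spectral gap,

$$\frac1\tau=\min_{f\ \mathrm{nonconstant}}\frac{\mathcal E(f)}{\operatorname{Var}_pf},\qquad \mathcal E(f)=\sum_{ij\in E}F_{ij}(f_i-f_j)^2. \tag{1}$$

Second, we specify the data. As in [1], an observable assigns a number $w_{ij}$ to each step $i\to j$. Its path average is

$$\langle w\rangle=\sum_{i,j}p_ik_{ij}w_{ij}=\sum_ip_iw_{ii}+\sum_{ij\in E}F_{ij}\,(w_{ij}+w_{ji}-w_{ii}-w_{jj}). \tag{2}$$

Knowing $m$ averages therefore means knowing $u\cdot F$ for every $u$ in a subspace $U\subseteq\mathbb R^E$ of dimension at most $m$. Every such subspace can occur.

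Third, we specify the guarantee. The observables *control* $\tau$ if there is an $R<\infty$ such that any two irreducible processes with the same data satisfy $\tau\le R\tau'$. Both the observables and $R$ may depend on $G$ and $p$. If some inference rule is always correct to within a factor $c$, then the observables control $\tau$ with $R=c^2$. Let $m^*(G)$ be the least number of observables that control $\tau$.

### A. Determining which barriers are visible

For $X\subseteq V$, let $\partial X$ be the set of edges with exactly one end in $X$, and let $J(X)=\sum_{e\in\partial X}F_e$. A *detector* for $X$ is a vector $u\in U$ that is strictly positive on $\partial X$ and zero on all other edges. We call $X$ *visible* if it has a detector. In appendix I we prove the following criterion, which does not involve $p$.

**Lemma 1.** *The observables control $\tau$ if and only if every set is visible. If $X$ is visible, the data fix $J(X)$ to within a finite factor. If $X$ is not visible, and $X$ and its complement each induce a connected subgraph, then there are irreducible processes with identical data along which $J(X)\to0$ and $\tau\to\infty$.*

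The positive entries of each detector can be chosen freely, so the exponentially many detectors might lie in a small space. In appendix II we show that they cannot.

**Theorem 1.** *For every connected network with $M$ edges,*

$$M/23\le m^*(G)\le M .$$

*Moreover, on the complete network, $m$ observables make at most $\sum_{i\le1+\sqrt{46m}}\binom Ni$ sets visible.*

On the complete network, $o(N^2)$ observables thus see only $2^{o(N)}$ of the ways to split the states into two basins. Every other split can hide an arbitrarily high barrier.

This leaves open whether the indistinguishable processes are all extremely slow. In appendix III we rule that out on the complete network, however badly conditioned the observables are.

**Theorem 2.** *Take the complete network with $p_i=1/N$, and any $m$ observables with $1\le m<M/76$. There is a process with $\tau\le N^5$ that has exactly the same data as irreducible processes with arbitrarily large $\tau$.*

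## II. An illustration: Four states and five observables

The smallest network on which some rates can be left unmeasured is the complete network on four states. Call the edges $12,23,34$ *short* and the edges $13,14,24$ *long*. Measure the five sums

$$F_{12}+F_{13},\quad F_{12}+F_{14},\quad F_{12}+F_{24},\quad F_{23}+F_{13},\quad F_{34}+F_{13}.$$

Then $U$ consists of the vectors with equal totals on the short and long edges. Each kind of edge forms a spanning path. Every nonempty cut therefore contains $n_1\ge1$ short edges and $n_2\ge1$ long ones, and weighting these by $1/n_1$ and $1/n_2$ gives a detector. The data fix every $J(X)$ to within a factor of three.

Four observables are too few. They would leave a nonzero $z\in U^\perp$ that vanishes on some edge. If all sets were visible, $z$ would take both signs on every cut where it is nonzero. Its positive and negative edges would then have the same connected components. A component with $c\ge2$ states would carry at least $2(c-1)$ nonzero edges. This forces $c=4$ with all six edges nonzero, a contradiction. Hence $m^*(K_4)=5$.

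For $N\equiv1$ or $4\pmod{12}$, the edges of $K_N$ can be partitioned into copies of $K_4$ [9]. Adding the detectors of the copies gives $m^*(K_N)\le5M/6$. Holm and Lolck use an edge decomposition in the same way for unweighted graphs [10].

## III. The limit of small traps

Suppose that we only want to find traps made of a few states. The mean duration of a visit to $X$ is $p(X)/J(X)$. On the complete network, define the longest residence time

$$T_s=\max_{1\le|X|\le s}\frac{p(X)}{J(X)} .$$

Let $m_s(N)$ be the least number of observables that control $T_s$, in the same sense as for $\tau$. By Lemma 1, this is the least number that make all sets of at most $s$ states visible.

**Theorem 3.** *For $1\le s<N/2$,*

$$sN/46\le m_s(N)\le\bigl(2\lfloor s/2\rfloor+1\bigr)N .$$

*For each fixed $s$,*

$$\lim_{N\to\infty}\frac{m_s(N)}N=2\lfloor s/2\rfloor+1 .$$

The limiting cost per state is thus $1,3,3,5,5,\dots$ for $s=1,2,3,4,5,\dots$. The observables that attain it are explicit. Number the states $1,\dots,N$ and put $r=\lfloor s/2\rfloor$. For every state $a$ and every $0\le l\le2r$, set $w^{a,l}_{ii}=0$ and

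$$w^{a,l}_{ij}=\delta_{ia}\,\omega_{ij}\,(j-i)^l,\qquad \omega_{ij}=\begin{cases}\Lambda^{2r+1},&j>i,\\ 1,&j<i,\end{cases} \tag{3}$$

where $\Lambda$ is sufficiently large in terms of $N$ and $r$. These are the moments of the jumps out of each state, with upward jumps weighted more heavily than downward ones.

The classical use of polynomials with double zeros [11, 12] would give detectors from $2s-1$ moments per state. The unequal weights nearly halve this number, because each pair of states in a trap then needs a zero from only one of its two members. The proof is in appendix IV.

## IV. Discussion and Summary

We have determined, up to a universal constant, how many fixed one-step averages are needed to control the relaxation time on any connected network. For traps of fixed size on the complete network, we have also found the asymptotic constant. The lower bounds use only equilibrium processes, so they also apply to any larger class that includes driven ones. We have not found the best constant in Theorem 1. For large complete networks of the sizes in section II, it lies between $1/23$ and $5/6$.

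These are worst-case results, and they are consistent with the accuracy observed in [1]. They show that no choice of entropy, prior or small set of observables turns that accuracy into a general guarantee. A cheaper guarantee needs another ingredient, such as assumptions on the rates, adaptive or random observables, or data at several lag times. Our upper bounds assume exact averages, and the factor $R$ obtained from Eq. (3) may be very large.

## Appendix I: Deriving the visibility criterion

If $u$ is a detector for $X$, then $u\cdot F$ lies between $J(X)\min_{\partial X}u$ and $J(X)\max_{\partial X}u$. So the data fix $J(X)$ to within a finite factor.

For an irreducible process, let $J_*>0$ be the minimum of $J(X)$ over nonempty proper subsets. Indicator functions in Eq. (1) give $\tau J_*\ge p_{\min}^2$. The edges with $F_e\ge J_*/M$ cross every nonempty cut, so they connect all states. The Cauchy–Schwarz inequality along a path of such edges gives

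$$\operatorname{Var}_pf\le(\max f-\min f)^2\le NM\,\mathcal E(f)/J_* .$$

Hence $p_{\min}^2\le\tau J_*\le NM$. If every set is visible, the observables therefore control $\tau$.

Now suppose that $X$ is not visible and that both sides of the cut are connected. Stiemke's theorem says that a subspace with no strictly positive vector is orthogonal to some nonzero nonnegative vector. Apply it to $U\cap\mathbb R^{\partial X}$ inside $\mathbb R^{\partial X}$, and call that vector $\zeta$. In $\mathbb R^E$ we have

$$(U\cap\mathbb R^{\partial X})^\perp=U^\perp+\mathbb R^{E\setminus\partial X},$$

so some $z\in U^\perp$ agrees with $\zeta$ on $\partial X$. Define

$$F^\epsilon=F^0+\epsilon z,\qquad F^0_e=\begin{cases}0,&e\in\partial X,\\ p_{\min}/(2N),&e\notin\partial X.\end{cases} \tag{4}$$

For all small $\epsilon>0$ this is an irreducible process, and its data do not depend on $\epsilon$. As $\epsilon\to0$ we have $J(X)\to0$, and hence $\tau\to\infty$.

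Finally, every nonempty cut of a connected graph is a disjoint union of minimal cuts, and both sides of a minimal cut are connected. Detectors of disjoint cuts can be added. So if any set is not visible, there is one to which Eq. (4) applies. This proves Lemma 1. ∎

## Appendix II: The lower bound on an arbitrary network

We prove the following statement, in which the graph need not be connected.

**Proposition.** *If every vertex set of a simple graph with $M$ edges has a detector in $U$, then $\dim U\ge M/23$.*

The idea is to hold a random set of states on one side of the barrier. If $U$ is small, then on most of the remaining edges a detector splits into two terms, one from a low-dimensional space at each endpoint. Inside $X$ the two terms cancel, so one of them is nonpositive. A counting argument shows that low-dimensional spaces cannot supply enough such sign patterns.

### Counting sign patterns

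A family of sets *shatters* $K$ if its intersections with $K$ give all subsets of $K$. The Sauer–Shelah lemma [13] says that a family on $n$ points that shatters no set of size $d+1$ has at most $\sum_{i\le d}\binom ni$ members.

Let $H$ be a simple graph on a set $W$. Write $H_a$ for the set of neighbors of $a$, and $n_a=|H_a|$. Let $Y_a\subseteq\mathbb R^{H_a}$ be subspaces with $\dim Y_a\le d_a$, and let $\theta\ge0$. Call $X\subseteq W$ *represented* if there are vectors $y^a\in Y_a$, for $a\in X$, such that for every $b\in H_a$

$$y^a_b>\theta\quad\text{if }b\notin X,\qquad y^a_b+y^b_a\le2\theta\quad\text{if }b\in X. \tag{5}$$

Let $\mathcal B_a$ be the family of all sets $\{b\in H_a:y_b\le\theta\}$ with $y\in Y_a$, and let $B_a$ be the member given by $y^a$. Each edge $ab$ of $H$ inside $X$ has $b\in B_a$ or $a\in B_b$. Thus

$$B_a\subseteq X,\qquad \sum_{a\in X}Z_a\ge0,\quad\text{where }Z_a=2|B_a|-|H_a\cap X|. \tag{6}$$

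**Lemma 2.** *If every $X\subseteq W$ is represented, then $\sum_ad_a\ge|E(H)|/9$.*

*Proof.* Any $d_a+1$ coordinates satisfy a nontrivial relation $\sum c_by_b=0$ on $Y_a$. Choose its sign so that $\sum c_b\ge0$. Then some $c_b$ is positive, and $\sum c_b(y_b-\theta)\le0$. It is therefore impossible that $y_b>\theta$ exactly where $c_b>0$. So $\mathcal B_a$ shatters no set of size $d_a+1$, and

$$|\mathcal B_a|\le\sum_{i\le d_a}\binom{n_a}i\le16^{d_a}(17/16)^{n_a}.$$

Fix a representation of each set. Put each vertex in $X$ independently with probability $2/5$. For any fixed $B\subseteq H_a$,

$$\mathbb E\left[\mathbf 1_{B\subseteq X}\,2^{2|B|-|H_a\cap X|}\,\middle|\,a\in X\right]=\left(2\cdot\tfrac25\right)^{|B|}\left(\tfrac35+\tfrac12\cdot\tfrac25\right)^{n_a-|B|}=\left(\tfrac45\right)^{n_a}.$$

Summing over $B\in\mathcal B_a$ gives $\mathbb E[2^{Z_a}\mid a\in X]\le16^{d_a}(17/20)^{n_a}$. Since $\log_2(20/17)>2/9$, Jensen's inequality gives

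$$\mathbb E[Z_a\mid a\in X]\le4d_a-\tfrac29n_a .$$

The left sides sum to $\frac52\,\mathbb E\sum_{a\in X}Z_a$, which is nonnegative by Eq. (6). The lemma follows because $\sum n_a=2|E(H)|$. ∎

### Splitting the detectors

Let $g_e$ be the linear functional $u\mapsto u_e$ on $U$. For $C\subseteq V$, let $\mathcal L(C)$ be the span of the $g_e$ with both ends in $C$. We write $C+a$ for $C\cup\{a\}$.

Fix a set $C$, called the *core*, and let $W=V\setminus C$. For $a\in W$ put

$$d_a=\dim\mathcal L(C+a)-\dim\mathcal L(C).$$

An edge $ab$ inside $W$ is *redundant* if $g_{ab}\in\mathcal L(C+a)+\mathcal L(C+b)$, and *essential* otherwise. Let $H$ be the graph of redundant edges.

**Lemma 3.** *There are subspaces $Y_a\subseteq\mathbb R^{H_a}$ with $\dim Y_a\le d_a$ for which every visible $X\subseteq W$ is represented with $\theta=0$.*

*Proof.* For each redundant edge, fix a decomposition $g_{ab}=h_{ab}+h_{ba}$ with $h_{ab}\in\mathcal L(C+a)$ and $h_{ba}\in\mathcal L(C+b)$. Let $U_C$ consist of the $u\in U$ that vanish on all edges inside $C$. Let $Y_a$ be the image of $U_C$ under $u\mapsto(h_{ab}(u))_{b\in H_a}$. Since $\mathcal L(C)$ vanishes on $U_C$, we have $\dim Y_a\le d_a$.

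A detector $u$ for $X\subseteq W$ lies in $U_C$. For $a\in X$, set $y^a_b=h_{ab}(u)$. If $b\notin X$, then $u$ vanishes on all edges inside $C+b$, so $h_{ba}(u)=0$ and $y^a_b=u_{ab}>0$. If $b\in X$, then $y^a_b+y^b_a=u_{ab}=0$. ∎

### Choosing the core at random

Give the states independent uniform times $t_a\in[0,1]$, and take the core $C_t=\{a:t_a<t\}$. For $0<t<1$ define

$$D(t)=\sum_{a\in V}\mathbb E[d_a\mid a\notin C_t],\qquad q_{ab}(t)=\Pr[ab\text{ is essential}\mid a,b\notin C_t].$$

When the states are added in order of their times, the increments of $\dim\mathcal L$ sum to $\dim U$. Conditioning the increment of each state $a$ on $t_a$ gives

$$\int_0^1D(t)\,dt=\dim U. \tag{7}$$

We bound the essential edges by a leave-one-out count of the kind used in sampling lemmas [14]. Condition on $b\notin C_t$. Call a neighbor $a\in C_t$ of $b$ *critical* if $g_{ab}$ is not spanned by the functionals of the other edges inside $C_t+b$. This says exactly that $ab$ is essential for the core $C_t\setminus\{a\}$, so a given neighbor is critical with probability $t\,q_{ab}(t)$.

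The functionals $g_{ab}$ of the critical neighbors are independent modulo $\mathcal L(C_t)$, so there are at most $d_b$ of them. Taking expectations and summing over $b$ gives

$$\sum_{ab\in E}q_{ab}(t)\le\frac{D(t)}{2t}. \tag{8}$$

Equations (7) and (8) hold for every $U$.

Now assume that all sets are visible. Lemmas 2 and 3 give $\sum_{a\in W}d_a\ge|E(H)|/9$ for every core. Averaging over $C_t$ and using Eq. (8),

$$(1-t)D(t)\ge\frac{(1-t)^2}9\left(M-\frac{D(t)}{2t}\right),\qquad\text{so}\qquad D(t)\ge\frac{2t(1-t)}{1+17t}\,M .$$

By Eq. (7),

$$\dim U\ge M\int_0^1\frac{2t(1-t)}{1+17t}\,dt=\frac{323-36\ln18}{4913}\,M\ge\frac M{23}.$$

This proves the Proposition. ∎

*Proof of Theorem 1.* The lower bound follows from Lemma 1 and the Proposition. Measuring every flux gives the upper bound.

On the complete network, suppose that the visible sets shatter $K$. Restricting $U$ to the edges inside $K$ gives a detector for every cut of the complete graph on $K$. Hence $\binom{|K|}2\le23m$, and $|K|\le1+\sqrt{46m}$. The Sauer–Shelah lemma gives the stated count. ∎

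## Appendix III: A polynomial bound for the faster process

Put $\eta=1/(8Nm)$. An *approximate detector* for $X$ is a vector $u\in U$ with $u_e\ge1$ on $\partial X$ and $|u_e|\le\eta$ elsewhere. We first show that if every set has one, then $m\ge M/76$.

For each $A\subseteq V$, fix a set $I(A)$ of edges inside $A$ whose functionals form a basis of $\mathcal L(A)$ of maximal volume. By Cramer's rule, every $g_e$ with $e$ inside $A$ has coefficients in $[-1,1]$ in this basis. Also $|I(A)|\le m$.

Given a core $C$, we now let $d_a$ be the number of edges of $I(C+a)$ incident to $a$. We let $H$ consist of the edges $ab$ inside $W$ that are not in $I(C+a+b)$. For such an edge, expansion in the basis $I(C+a+b)$ gives

$$g_{ab}=\phi_{ab}+\phi_{ba}+\psi_{ab}.$$

Here $\phi_{ab}$ collects the at most $N$ terms joining $a$ to $C$, and $\phi_{ba}$ those joining $b$ to $C$. The remainder $\psi_{ab}$ has at most $m$ terms, all inside $C$.

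Expand each term of $\phi_{ab}$ in the basis $I(C+a)$, and let $h_{ab}$ be the resulting part on edges incident to $a$. The image $Y_a$ of $U$ under $u\mapsto(h_{ab}(u))_{b\in H_a}$ has dimension at most $d_a$.

An approximate detector $u$ for $X\subseteq W$ satisfies

$$|\psi_{ab}(u)|\le m\eta,\qquad|\phi_{ab}(u)-h_{ab}(u)|\le Nm\eta,\qquad|\phi_{ba}(u)|\le N\eta\ \text{ if }b\notin X .$$

Each bound is at most $1/8$. For $a\in X$, put $y^a_b=h_{ab}(u)$. Then $y^a_b\ge5/8$ if $b\notin X$, and $y^a_b+y^b_a\le1/2$ if $b\in X$. So Lemma 2 applies with $\theta=1/2$.

Choose $C$ uniformly among all subsets of $V$. The substitution $A=C+a$ gives

$$\mathbb E\sum_{a\in W}d_a=2^{-N}\sum_A2|I(A)|\le2m .$$

The substitution $A=C+a+b$ likewise shows that on average at most $m$ edges inside $W$ are missing from $H$. Thus $2m\ge(M/4-m)/9$, which is $m\ge M/76$.

Under the hypothesis of Theorem 2, some nonempty proper set $X$ therefore has no approximate detector. By Farkas' lemma, there is a $z\in U^\perp$ with

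$$z\ge0\ \text{ on }\partial X,\qquad\sum_{e\in\partial X}z_e>\eta\sum_{e\notin\partial X}|z_e| .$$

Normalize $\sum_e|z_e|=1$, so that $\sum_{\partial X}z_e\ge\eta/2$. For $0<\epsilon\le1/(4N^2)$, Eq. (4) then gives irreducible processes with identical data, and $\tau\to\infty$ as $\epsilon\to0$.

At $\epsilon=1/(4N^2)$, every flux outside the cut is at least $1/(4N^2)$, and $J(X)\ge\eta/(8N^2)$. For any $f$, the inequality $(f_a-f_b)^2\le8N^2\mathcal E(f)/\eta$ then holds on every edge outside the cut and on at least one edge in it. Any two states are joined by a path of at most three such edges. Hence

$$\operatorname{Var}_pf\le\tfrac14(\max f-\min f)^2\le18N^2\mathcal E(f)/\eta .$$

So $\tau\le144N^3m$. This is less than $N^5$ because $m<N^2/152$, which proves Theorem 2. ∎

## Appendix IV: Small traps

### The construction

By Eq. (2), the space $U$ of the observables in Eq. (3) consists of the vectors

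$$u_{ab}=\omega_{ab}P_a(b)+\omega_{ba}P_b(a),$$

where the $P_a$ are arbitrary polynomials of degree at most $2r$. We build a detector for $X=\{x_0<\dots<x_n\}$ whenever $n\le2r$.

For indices $i<j$, draw an arrow $i\to j$ if $j-i\le r$, and $j\to i$ otherwise. An index $i\le r$ has arrows only to $i+1,\dots,i+r$. An index $i>r$ has at most $2r-i$ arrows to larger indices and $i-r$ to smaller ones. Every index therefore has at most $r$ outgoing arrows.

Put $\sigma_{ij}=\Lambda^{2i}\omega_{x_ix_j}$, with $\Lambda>1$. For $i<j$ we have $\sigma_{ij}/\sigma_{ji}=\Lambda^{2r+1-2(j-i)}$. It follows that

$$\sigma_{ji}/\sigma_{ij}\le1/\Lambda\quad\text{whenever }i\to j. \tag{9}$$

Set $P_a=0$ for $a\notin X$, and set $P_{x_i}=\Lambda^{2i}Q_i$, where

$$Q_i(x)=\prod_{j:\,i\to j}(x-x_j)^2+\sum_{j:\,i\to j}\xi_{ij}\,\ell_{ij}(x).$$

The $\ell_{ij}$ are the Lagrange interpolation polynomials on the nodes $\{x_j:i\to j\}$. Thus $\deg Q_i\le2r$, and $Q_i(x_j)=\xi_{ij}$ for $i\to j$.

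The vector $u$ vanishes on all edges with neither end in $X$. It vanishes on the edges inside $X$ exactly when

$$\xi_{ij}=-\frac{\sigma_{ji}}{\sigma_{ij}}\,Q_j(x_i)\quad\text{for every arrow }i\to j .$$

This is a square linear system for $\xi$. By Eq. (9), all coefficients and constant terms on its right side are $O(1/\Lambda)$. For large $\Lambda$ it therefore has a solution with $\xi=O(1/\Lambda)$.

For every state $b\notin X$ we then have $Q_i(b)\ge1-O(1/\Lambda)>0$, so $u$ is positive on $\partial X$. There are finitely many sets $X$, so one value of $\Lambda$ serves for all of them. Hence $m_s(N)\le(2r+1)N$.

### The lower bound for all trap sizes

Choose $\lfloor N/(2s+1)\rfloor$ disjoint cliques of $2s+1$ states. They cover at least $N/2$ states and contain at least $sN/2$ edges. Every cut of one clique has a side with at most $s$ states.

Restrict $U$ to the edges of the cliques. Adding the detectors of these smaller sides gives a detector for every cut of the union of the cliques. The Proposition gives $m_s(N)\ge sN/46$.

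### The sharp lower bound for fixed trap size

For $s=1$, the detectors of $\{1\},\dots,\{N-1\}$ are independent, as their values on the edges to state $N$ show. So assume that $r\ge1$ and that all sets of $2r$ states are visible. Implied constants may depend on $r$.

We use the following bound of Clarkson and Shor [15]. For fixed $\nu$ and $j$, among $n$ points in $\mathbb R^\nu$ there are $O(n^{\lfloor\nu/2\rfloor})$ subsets of size at most $j$ that are cut off by a half-space. General position is not needed, because these subsets survive small perturbations of the points.

Fix a core, take $H$, $d_a$ and $Y_a$ from Lemma 3, and let $A=\{a\in W:d_a\le2r\}$. We claim that for $a\in A$, the family $\mathcal B_a$ has $O(N^{r-1})$ members of size at most $2r$.

Suppose that there is one such member $B^0$, given by $v^0\in Y_a$. If $v^0=0$, then $|H_a|\le2r$ and the claim is clear. Otherwise choose $v^1,\dots,v^{2r-1}$ that span $Y_a$ together with $v^0$. Assign to each $b\in H_a\setminus B^0$ the point

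$$(v^1_b,\dots,v^{2r-1}_b)/v^0_b\in\mathbb R^{2r-1}.$$

Since $v^0_b>0$, each $y\in Y_a$ has the signs of an affine function on these points. Outside $B^0$, a member of $\mathcal B_a$ is therefore cut off by a half-space. It has at most $2^{2r}$ possible intersections with $B^0$. The claim follows from the Clarkson–Shor bound with $\nu=2r-1$.

Now let $X\subseteq A$ have $2r$ states and contain no essential edge. Then $|H_a\cap X|=2r-1$ for every $a\in X$, so Eq. (6) gives some $a\in X$ with $|B_a|\ge r$. The set $X$ is specified by $a$, by $B_a$, and by at most $r-1$ further states. There are thus $O(N\cdot N^{r-1}\cdot N^{r-1})$ such sets. If $e_C$ is the number of essential edges, we obtain

$$\binom{|A|}{2r}\le O(N^{2r-1})+e_C\,N^{2r-2}. \tag{10}$$

Fix $t\in(0,1)$ and use the random core $C_t$. If $D(t)<(2r+1)N$, then Eq. (8) gives $\mathbb E\,e_C=O(N/t)$. Equation (10) and Markov's inequality then give $\mathbb E|A|=o(N)$, and so

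$$(1-t)D(t)=\mathbb E\sum_{a\in W}d_a\ge(2r+1)\bigl((1-t)N-o(N)\bigr).$$

In either case $D(t)/N\ge2r+1-o(1)$ for each fixed $t$. Equation (7) and Fatou's lemma give $\liminf_{N\to\infty}m_s(N)/N\ge2r+1$. Together with the construction, this proves Theorem 3. ∎

## References

1. P. D. Dixit and K. A. Dill, *Inferring microscopic kinetics of a Markov process using maximum caliber*, arXiv:1402.3340 (2014).
2. P. D. Dixit, A. Jain, G. Stock and K. A. Dill, *Inferring transition rates on networks with incomplete knowledge*, arXiv:1504.01277 (2015).
3. H. Wan, G. Zhou and V. A. Voelz, *A maximum-caliber approach to predicting perturbed folding kinetics due to mutations*, arXiv:1605.07731 (2016).
4. R. M. Raddi and V. A. Voelz, *Deep generative Markov state models with experimental restraints*, arXiv:2609.27236 (2026).
5. S. Assadi, D. Chakrabarty and S. Khanna, *Graph connectivity and single element recovery via linear and OR queries*, arXiv:2007.06098 (2020).
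6. K. J. Ahn, S. Guha and A. McGregor, *Analyzing graph structure via linear measurements*, Proc. SODA, 459 (2012).
7. A. Auza and T. Lee, *On the query complexity of connectivity with global queries*, arXiv:2109.02115 (2021).
8. M. Parter and E. Tzalik, *Deterministic fault-tolerant connectivity oracles with subquadratic space*, arXiv:2611.06857 (2026).
9. H. Hanani, *The existence and construction of balanced incomplete block designs*, Ann. Math. Statist. **32**, 361 (1961).
10. J. Holm and D. R. Lolck, *Deterministic distributed graph connectivity sketching: Beating the naive sketch*, arXiv:2611.32155 (2026).
11. D. Gale, *Neighborly and cyclic polytopes*, Proc. Sympos. Pure Math. **7**, 225 (1963).
12. D. L. Donoho and J. Tanner, *Sparse nonnegative solution of underdetermined linear equations by linear programming*, Proc. Natl. Acad. Sci. USA **102**, 9446 (2005).
13. N. Sauer, J. Combin. Theory A **13**, 145 (1972); S. Shelah, Pacific J. Math. **41**, 247 (1972).
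14. B. Gärtner and E. Welzl, *A simple sampling lemma: Analysis and applications in geometric optimization*, Discrete Comput. Geom. **25**, 569 (2001).
15. K. L. Clarkson and P. W. Shor, *Applications of random sampling in computational geometry, II*, Discrete Comput. Geom. **4**, 387 (1989).
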